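# The Critical Growth of Weights in Group Sparse Inpainting of Random Fields on the Sphere

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Chen inpaint a random field on the sphere by minimizing a weighted $\ell_{2,p}$ norm ($0<p<1$) of its spherical harmonic coefficients. Their weights grow exponentially, which gives unique continuation. We determine how fast the weights can grow before the model becomes unstable at high degrees. Let $\Lambda$ be the largest length such that every great circle contains an unbroken observed arc of that length. Under a mild condition on the mask, the critical weights are $\exp(a_*l/\log l)$ with $a_*=\pi\Lambda/2$. For the weights $\exp(al/\log l)$, the condition number at degree $L$ is bounded if $a<a_*$ and equals $\exp(L^{1-a_*/a+o(1)})$ if $a>a_*$. Thus unique continuation and stability are compatible, but exponential weights are unstable for every mask with an interior point. Below the threshold, fields with $s$ active degrees are recovered for $p\le c/s$, and this order is sharp. Finally, we identify the minimizer for isotropic random fields of high degree. It keeps exactly the part of the field carried by great circles with a long enough observed arc.

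**Keywords:** group sparse optimization; weighted minimization; unique continuation; stability; random field.

## 1 Introduction

Let $T$ be a centred square-integrable random field on $\mathbb S^2$ that is isotropic, in the sense that its covariance is invariant under rotations. Grouping its Karhunen–Loève expansion by degrees gives
$$T=\sum_{l=0}^\infty T_l,\qquad T_l=\sum_{m=-l}^l\alpha_{l,m}Y_{l,m}\in\mathcal H_l,$$
where $\mathcal H_l$ is the space of spherical harmonics of degree $l$. For $f\in L_2(\mathbb S^2)$ we write $f_l$ for its component in $\mathcal H_l$, and $\|f\|$, $\|f\|_\Gamma$ for its norms in $L_2(\mathbb S^2)$, $L_2(\Gamma)$. A degree is *active* if $f_l\ne0$. The numbers $\|T_l\|$ do not depend on the coordinate axes. For this reason they were used for sparse regularization in [7] with exponent $1$, and in [8] with exponent $p<1$.

Suppose that data $T^\circ$ are given on a nonempty open set $\Gamma$ with $\overline\Gamma\neq\mathbb S^2$. The complement of $\Gamma$ is the *mask*. In [9], Li and Chen proposed the inpainting model
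$$\min_f\ \|f\|_{2,p}^p:=\sum_{l=0}^\infty\big(w_l\|f_l\|\big)^p\qquad\text{s.t.}\quad\|f-T^\circ\|_\Gamma\le\delta, \tag{1.1}$$
where $0<p<1$ and, in their notation, $\beta_l=w_l^p$. Their weights are
$$w_0=1,\qquad w_l=\eta^{l/p}\,l\quad(l\ge1),\qquad\eta>1. \tag{1.2}$$
They reduced (1.1) to a finite-dimensional problem and gave a convergent algorithm. Their error bound concerns the data residual rather than the distance to the true field.

The exponential factor in (1.2) ensures that a field of finite cost is determined by its values on $\Gamma$. It also makes a degree more expensive than its lower neighbours, so a minimizer may prefer to imitate that degree on $\Gamma$ by lower ones. We ask for which weights this happens, and whether weights that give unique continuation can avoid it.

To make the question precise, define the *condition number*
$$K_s(L):=\sup\frac{\|\hat T-T\|_{2,p}}{w_L\,\delta}. \tag{1.3}$$
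The supremum is over all real $T$ with at most $s$ active degrees, the largest being $L$, all $\delta>0$, all $T^\circ$ with $\|T^\circ-T\|_\Gamma\le\delta$, and all global minimizers $\hat T$ of (1.1). An error of order $w_L\delta$ is unavoidable even without a mask. Hence a bounded $K_s(L)$ means that the mask costs only a constant factor.

For $X\subset\mathbb S^2$ and a great circle $\gamma$, let $\Lambda_X(\gamma)$ be the length of the longest arc of $\gamma$ in $X$. We set it to $0$ if $\gamma$ misses $X$ and to $\infty$ if $\gamma\subset X$. Put
$$\Lambda_-:=\min_\gamma\Lambda_\Gamma(\gamma)\ \le\ \Lambda_+:=\inf_\gamma\Lambda_{\overline\Gamma}(\gamma)\ <\ 2\pi .$$
These two numbers agree except for degenerate masks (Section 6). For $w_l=\exp(al/\log(l+e))$, and more generally under Assumption 1 below, we prove the following.

- The condition number $K_1(L)$ stays bounded as $L\to\infty$ if $a<\pi\Lambda_-/2$, and tends to infinity if $a>\pi\Lambda_+/2$. When $\Lambda_-=\Lambda_+>0$ we find its exact growth exponent. Every $a>0$ gives unique continuation. For the weights (1.2), $K_1(L)$ grows at least exponentially.
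- Below the threshold, $K_s(L)$ is bounded if $ps\le c$, with no separation between the active degrees. It tends to infinity if $ps\ge C$.
- For isotropic random fields of high degree we find the limit form of the minimizer. With the weights (1.2), the top degrees lose exactly the part carried by great circles that meet the mask.

The closest work on the choice of weights concerns point samples. In [12], Rauhut and Ward gave recovery guarantees for weighted $\ell_1$ minimization from random samples. In [1], Adcock showed that slowly growing weights are needed to prevent aliasing, and observed numerically that faster growth brings no consistent gain. For masked spherical fields of a fixed band limit, Hamann et al. [6] studied an ill-conditioned linear reconstruction. We know of no earlier recovery guarantee for (1.1) that is uniform in the degree, and of no earlier sharp upper limit for its weights.

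Several of our tools are classical. We use coherent states [11], finite propagation speed [3], an annihilation argument in the spirit of Turán's lemma (see [10]), dual certificates as in [2], and the observation from [4] that a small $p$ compensates for a large condition number. The constant $\pi/2$ comes from the decay of harmonic measure in a thin channel. The same mechanism governs analytic continuation along a strip [15] and the optimality of double exponential quadrature [14].

Section 2 decomposes fields along great circles. Sections 3 and 4 prove the lower and upper bounds for $K_s(L)$. Section 5 treats random fields, Section 6 computes examples, and Section 7 concludes.

## 2 Great circle formulation of problem (1.1)

We work throughout with the following class of weights.

**Assumption 1.** We have $w_0=1$. The numbers $\varepsilon_l:=\log(w_{l+1}/w_l)$ are nonnegative and bounded, $\varepsilon_{l+1}-\varepsilon_l=O(1/l)$, and $\varepsilon_l\log l\to a\in[0,\infty]$.

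Constant and polynomial weights have $a=0$, and (1.2) has $a=\infty$. With $\|\cdot\|_{2,1}$ and $\|\cdot\|_{2,2}$ defined as in (1.1), we have $\|f\|\le\|f\|_{2,2}\le\|f\|_{2,1}\le\|f\|_{2,p}$. By weak compactness and Fatou's lemma, (1.1) has a minimizer whenever some feasible field has finite cost. Positive constants $c,C$ may change from line to line, and never depend on $L$ or on the fields.

Let $z=x_1+ix_2$ on $\mathbb S^2$. Then $z^l\in\mathcal H_l$, and $N_l:=\|z^l\|$ satisfies
$$N_{l+1}^2/N_l^2=(2l+2)/(2l+3),\qquad N_l\asymp(l+1)^{-1/4}.$$
Put $e_l=z^l/N_l$. For $g\in SO(3)$ let $R_gf=f\circ g^{-1}$ and
$$W_lf(g):=\sqrt{2l+1}\,\langle f,R_ge_l\rangle .$$
By Schur orthogonality, $W_l$ is an isometry of $\mathcal H_l$ into $L_2(SO(3))$ with normalized Haar measure, and different degrees have orthogonal ranges.

Let $G$ be the space of oriented great circles, $\mu$ its invariant probability measure, and $\gamma_g\in G$ the image of the equator under $g$. The rotation $g_t$ by angle $t$ about the $x_3$-axis multiplies $e_l$ by a unimodular constant. Hence $|W_lf(g)|$ depends only on $\gamma_g$. For $f\in\mathcal H_l$ and measurable $U\subset G$ define
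$$[f]_U^2:=\int_U|W_lf|^2d\mu,\qquad \Pi_Uf:=W_l^*(1_UW_lf)=\sqrt{2l+1}\int_{\gamma_g\in U}W_lf(g)\,R_ge_l\,dg. \tag{2.1}$$
We call $\Pi_Uf$ the part of $f$ carried by $U$, and extend $\Pi_U$ degree by degree. Then $\Pi_Gf=f$ and $\|\Pi_Uf\|\le[f]_U$. The covariance of an isotropic field is scalar on $\mathcal H_l$, so
$$\mathbb E\big([T_l]_U^2\big)=\mu(U)\,\mathbb E\|T_l\|^2. \tag{2.2}$$

For $\theta\in[0,1)$ put
$$\rho(\theta):=\min\Big\{2\pi,\frac{2a(1-\theta)}\pi\Big\},\qquad \mathcal E_\theta:=\{\Lambda_\Gamma>\rho(\theta)\},\qquad \mathcal E'_\theta:=\{\Lambda_{\overline\Gamma}<\rho(\theta)\}.$$
The parameter $\theta$ will correspond to a tolerance $\delta\approx\exp(-L^\theta)$. Since $\Lambda_\Gamma$ is lower and $\Lambda_{\overline\Gamma}$ is upper semicontinuous, $\mathcal E_\theta$ and $\mathcal E_\theta'$ are disjoint open subsets of $G$.

Let $\Gamma_r$ be the set of points at geodesic distance greater than $r$ from the mask. A compact subset of $\mathcal E_\theta$ remains in $\mathcal E_\theta$ when $\Gamma$ is replaced by $\Gamma_r$ with $r$ small. The next lemma removes prescribed degrees from a field at the price of passing to $\Gamma_r$.

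**Lemma 1.** *Let $0<r\le1$, $k\ge1$, $n\in\mathbb N_0$, and $J\subset\mathbb N_0\setminus\{n\}$ with $|J|\le k$. There is a multiplier $Mf=\sum m_lf_l$ with $m_n=1$, $m_j=0$ for $j\in J$, and*
$$\sup_l|m_l|\le C_r^k,\qquad\|Mf\|_{\Gamma_r}\le C_r^k\|f\|_\Gamma,\qquad C_r:=8\pi^2e^2/r^2 .$$

*Proof.* The function $S_tf:=\sum\cos((l+\frac12)t)f_l$ solves $u_{tt}=\Delta u-u/4$ with initial data $(f,0)$. Since $\|S_t\|\le1$ and the propagation speed is one, $\|S_tf\|_{\Gamma_{r'+|t|}}\le\|f\|_{\Gamma_{r'}}$ for $r'\ge0$.

For $j\in J$ put $d=|n-j|$, $D=n+j+1$, $t_0=\min\{r/k,1/d\}$, and
$$M_j=\frac{S_t-\cos((j+\frac12)t)}{\cos((n+\frac12)t)-\cos((j+\frac12)t)} .$$
The denominator has modulus $2|\sin(td/2)\sin(tD/2)|$. For every $t\in[t_0/2,t_0]$ we have $\sin(td/2)\ge t_0d/(2\pi)$.

We choose $t$ in this interval with $|\sin(tD/2)|\ge t_0d/\pi$. If $t_0D\le\pi$, take $t=t_0$. Otherwise $tD/2$ covers an interval longer than $\pi/4$, on which $|\sin|$ reaches $\sin(\pi/8)>1/\pi$. The denominator is then at least $(t_0d/\pi)^2$ in modulus.

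If $j$ is the $i$-th nearest element of $J$ to $n$, then $d\ge i/2$, so $t_0d\ge ri/(2k)$. Hence $M=\prod_jM_j$ satisfies both bounds with the constant $\prod_{i=1}^k8\pi^2k^2/(ri)^2\le C_r^k$. ∎

## 3 Instability

In this section we show that the part of a field carried by $\mathcal E'_\theta$ can be imitated on $\Gamma$ at almost no cost. We begin with an approximation problem in the closed unit disc $\overline{\mathbb D}$.

**Lemma 2.** *Let $t_1<\dots<t_n<t_{n+1}=t_1+2\pi$ satisfy $t_{j+1}-t_j\le\rho'$. Let $0<r\le1$ and*
$$Z=\overline{\mathbb D}\setminus\bigcup_j\{e^{y+ix}:|x-t_j|<2r,\ y>-2r\}.$$
*Let $L\ge L_0(r)$, $2/L\le\varepsilon\le r$ and $v=\varepsilon-1/L$. Then some polynomial $q(z)=\sum_{l=0}^Lq_lz^l$ satisfies*
$$\max_Z|z^L-q|+\sum_{l=0}^Le^{-\varepsilon(L-l)}|q_l|\le3L\exp\Big(-\frac{Lv}{8\pi}\,e^{-\pi\rho'/(2v)}\Big). \tag{3.1}$$

*Proof.* By the Hahn–Banach theorem, the minimum of the left side equals $|\nu_L|$ for some measure $\nu$ on $Z$ of total variation at most $1$, whose moments $\nu_l=\int z^ld\nu$ satisfy $|\nu_l|\le e^{-\varepsilon(L-l)}$ for $0\le l\le L$. The function
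$$H(\zeta):=\zeta^{L+1}\int\frac{d\nu(z)}{\zeta-z}=\sum_{l=0}^L\nu_l\zeta^{L-l}+\int\frac{z^{L+1}d\nu(z)}{\zeta-z}$$
is holomorphic off $Z$. Its mean over any circle $|\zeta|=R>1$ is $\nu_L$. If $|\zeta|\le e^\varepsilon$ and $\operatorname{dist}(\zeta,Z)\ge1/L$, the two expressions give $|H|\le L|\zeta|^{L+1}$ and $|H|\le3L$.

Let $u(x,y)=\log(|H(e^{y+ix})|/(3L))$. For $L\ge L_0(r)$, $u$ is subharmonic and nonpositive on the strip $1/L\le y\le\varepsilon$ and on each rectangle $|x-t_j|\le r$, $-r\le y\le\varepsilon$. On the bottom side of such a rectangle, $u\le-Lr$. The maximum principle on the rectangle gives
$$u(x,y)\le-Lr\cos\frac{\pi(x-t_j)}{2r}\cdot\frac{\sinh(\pi(\varepsilon-y)/(2r))}{\sinh(\pi(\varepsilon+r)/(2r))}.$$
Since $\pi/(2\sinh\pi)>1/8$, it follows that
$$u(t_j,y)\le-\frac{L(\varepsilon-y)}8\le-\frac{Lv}{8\pi}\sin\frac{\pi(\varepsilon-y)}v,\qquad 1/L\le y\le\varepsilon .$$

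Let $x_j$ be the midpoint of $[t_j,t_{j+1}]$. The maximum principle on $[t_j,t_{j+1}]\times[1/L,\varepsilon]$ now gives
$$u(x,y)\le-\frac{Lv}{8\pi}\sin\frac{\pi(\varepsilon-y)}v\cdot\frac{\cosh(\pi(x-x_j)/v)}{\cosh(\pi\rho'/(2v))}.$$
Thus $|H|$ is at most the right side of (3.1) on the whole circle $\log|\zeta|=\varepsilon-v/2$, and so is $|\nu_L|$. ∎

**Lemma 3.** *Let $V\subset\mathcal E'_\theta$ be compact. There is $\theta'>\theta$ such that the following holds for large $L$. For each $g$ with $\gamma_g\in V$ and each $f\in\mathcal H_L$ there are spherical polynomials $P_g$ and $P_f$ with*
$$\|R_ge_L-P_g\|_\Gamma+\frac{\|P_g\|_{2,p}}{w_L}\le e^{-L^{\theta'}},\qquad \|\Pi_Vf-P_f\|_\Gamma+\frac{\|P_f\|_{2,p}}{w_L}\le e^{-L^{\theta'}}\|f\|.$$
*For the weights (1.2), $L^{\theta'}$ can be replaced by $cL$.*

*Proof.* We may assume $V\neq\emptyset$. Choose $\rho'$ with $\max_V\Lambda_{\overline\Gamma}<\rho'<\rho(\theta)$. Then choose $0<a'<a$ and $\theta'$ with $\theta<\theta'<1-\pi\rho'/(2a')$.

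Let $\gamma_g\in V$. Divide $\gamma_g$ into sufficiently short arcs, and select a point outside $\overline\Gamma$ in each arc that contains one. The parameters $t_j$ of these points have gaps at most $\rho'$. For small $r$, the set $Z$ of Lemma 2 contains $z(g^{-1}\Gamma)$, and this remains true for nearby rotations. By compactness, finitely many sets $Z$ serve for all $g$, and we assign them measurably.

Take $\varepsilon=a'/\log L$. Assumption 1 gives $\varepsilon_l\ge\varepsilon$ for $l_0\le l\le L$, with $l_0$ fixed. Hence $w_l\le Cw_Le^{-\varepsilon(L-l)}$ for all $l\le L$. Let $q$ be given by Lemma 2 and put $P_g=R_gq(z)/N_L$. Then
$$\|R_ge_L-P_g\|_\Gamma+\max_l\frac{w_l\|(P_g)_l\|}{w_L}\le CL^{5/4}\exp\big(-L^{1-\pi\rho'/(2a')-o(1)}\big).$$

Define $P_f$ by the integral in (2.1) over $V$, with $R_ge_L$ replaced by $P_g$. It satisfies the corresponding bound multiplied by $\sqrt{2L+1}\,\|f\|$. Passing from the maximum to $\|\cdot\|_{2,p}$ costs a factor $(L+1)^{1/p}$, and all these factors are absorbed by the choice of $\theta'$. For (1.2), the same argument works with a small fixed $\varepsilon$. ∎

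**Theorem 1.** *If $a>\pi\Lambda_+/2$, then*
$$K_1(L)\ge\exp\big(L^{1-\pi\Lambda_+/(2a)-o(1)}\big).$$
*For the weights (1.2), $K_1(L)\ge e^{cL}$ for large $L$.*

*Proof.* Let $0<\theta<1-\pi\Lambda_+/(2a)$. Then some $\gamma_g$ lies in $\mathcal E'_\theta$. Take $T=T^\circ=\operatorname{Re}R_ge_L$, which has norm $2^{-1/2}$, and $\delta=\exp(-L^\theta)$. By Lemma 3, $\operatorname{Re}P_g$ is feasible and $\|\operatorname{Re}P_g\|_{2,p}\le w_L\delta$. Every minimizer therefore has $\|\hat T_L\|\le\delta$, so $K_1(L)\ge(2^{-1/2}-\delta)/\delta$. For (1.2) take $\delta=e^{-cL}$. ∎

A second source of instability does not depend on the weights. Write $\operatorname{sinc}x=(\sin x)/x$.

**Theorem 2.** *There is $C_0=C_0(\Gamma)$ such that $K_s(L)\to\infty$ as $L\to\infty$ whenever $ps\ge C_0$.*

*Proof.* By Theorem 1 we may assume $a<\infty$, so that $w_{l+1}/w_l\to1$. Choose coordinates and $r\le1$, with $r/\pi$ irrational, so that $\{|\arg z|\le r,\ |z|\ge1-r\}$ misses $\overline\Gamma$.

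Let $n=\lceil2/p\rceil$, $j=\lceil8n/r\rceil$ and $F_k=\operatorname{sinc}(rk/n)^n\neq0$. The series $\sum F_ke^{ikt}$ vanishes for $r\le|t|\le\pi$. Since $2\le np\le3$,
$$\sum_{|k|\le j}|F_k|^p\ge(\sin1)^3\,\frac nr>0.59\,\frac nr,\qquad\sum_{|k|>j}|F_k|^p\le\frac{2n^2}{r^2j}\le\frac n{4r}.$$

Fix $j'>j$, and put
$$f=\operatorname{Re}\sum_{|k|\le j'}F_k\frac{z^{L-j+k}}{N_L},\qquad\delta=2\sum_{|k|>j'}|F_k| .$$
Let $T=T^\circ$ be the part of $f$ with $|k|\le j$. It has $2j+1\le51/(rp)$ active degrees, which is at most $s$ if $C_0=51/r$.

The probability densities $|e_l|^2$ converge weakly to normalized arc length on the equator. Hence $\|f\|_\Gamma\le\delta$ for large $L$, and $T-f$ is feasible. For large $L$ we also have $\|T-f\|_{2,p}^p\le\frac12\|T\|_{2,p}^p$. It follows that $\|\hat T-T\|^p_{2,p}\ge\frac12\|T\|_{2,p}^p\ge cw_L^p$, with $c$ independent of $j'$. So $\liminf_LK_s(L)\ge c/\delta$, and we let $j'\to\infty$. ∎

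## 4 A dual certificate and stability

We now show that the part of a field carried by $\mathcal E_\theta$ cannot be imitated cheaply.

### 4.1 A dual certificate

**Lemma 4.** *Let $a<\infty$, $\theta\in[0,1)$, $a(1-\theta)/\pi<\tau<\pi$ and $0<r<1$. Put $B=\{z\in\overline{\mathbb D}:|\arg z|\le\tau,\ |z|\ge1-r\}$. There is $\kappa<1$ such that, for all large $L$, some polynomial $Q(z)=\sum_{|k|\le L/2}F_kz^{L+k}$ satisfies*

1. *$F_0=1$ and $|F_k|\le\exp(CL^\theta)$;*
2. *$|F_k|\le\min\{\kappa,C/|k|\}\,w_{L+k}/w_L$ for $k\ne0$;*
3. *$|Q|\le e^{-cL}$ on $\overline{\mathbb D}\setminus B$.*

*Proof.* Choose $a'>a$ and a small $u>0$ with
$$\theta+(\pi-3u)(\tau-3u)/a'>1. \tag{4.1}$$
Put
$$\lambda=\frac{\pi-3u}{a'}\log L,\qquad\vartheta=\frac\pi2-2u,\qquad\varepsilon=\varepsilon_L,\qquad A=A_0L^\theta,$$
where $A_0$ is a large constant. For large $L$ we have $0\le\lambda\varepsilon\le\pi-3u$. Define
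$$\Psi(\zeta)=\exp\big(-A[\cosh(\zeta+i\vartheta)-\cos\vartheta-i\zeta\sin\vartheta]\big).$$
At $\zeta=x+iy$ the bracket has real part
$$(\cosh x-1)\cos(\vartheta+y)+\big(\cos(\vartheta+y)-\cos\vartheta+y\sin\vartheta\big).$$
Therefore
$$|\Psi(x+iy)|\le\exp\big(Ay^2/2-A(\cosh x-1)\sin u\big),\qquad-\pi+3u\le y\le u. \tag{4.2}$$

Let $\hat\Psi(\xi)=\int\Psi(x)e^{-i\xi x}dx$. Rescaling $x$ by $\sqrt A$ and using dominated convergence, we find $\sqrt A\,\hat\Psi(0)\to\sqrt{2\pi/\cos\vartheta}$ as $A\to\infty$. So $\Phi:=\hat\Psi/\hat\Psi(0)$ is defined when $A_0$ is large, and $|\Phi(\xi)-1|\le C|\xi|$. Shifting the contour gives $|\Phi(\xi)|\le C\exp(Ay^2/2+\xi y)$ for all $y$ as in (4.2). The choices $y=-\lambda\varepsilon$ and $y=-\operatorname{sgn}(\xi)\min\{|\xi|/A,u\}$ yield
$$e^{\varepsilon k}|\Phi(k/\lambda)|\le Ce^{5A},\qquad|\Phi(k/\lambda)|\le C\exp\Big(-\frac12\min\Big\{\frac{k^2}{A\lambda^2},\frac{u|k|}\lambda\Big\}\Big). \tag{4.3}$$

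With $n=\lfloor uL/6\rfloor$, define for all $k\in\mathbb Z$
$$F_k=e^{\varepsilon k}\,\Phi(k/\lambda)\,\operatorname{sinc}(uk)\,\operatorname{sinc}(uk/n)^n .$$
Property 1 follows from (4.3).

For property 2, Assumption 1 gives, uniformly in $|k|\le L/2$,
$$\Big|\varepsilon k-\log\frac{w_{L+k}}{w_L}\Big|\le\min\Big\{\frac{Ck^2}L,\ \frac{o(1)|k|}{\log L}\Big\}.$$
Since $A\lambda^2=o(L)$, (4.3) shows that $e^{\varepsilon k}|\Phi(k/\lambda)|\,w_L/w_{L+k}$ is bounded in this range. It tends to $1$ for each fixed $k$. The factor $\operatorname{sinc}(uk)$ now gives property 2 with any $\kappa\in(\max_{k\neq0}|\operatorname{sinc}(uk)|,1)$.

For property 3, note that $e^{\varepsilon k}\Phi(k/\lambda)$ is the Fourier transform of $\varphi_0(t)=\lambda\Psi(\lambda t-i\lambda\varepsilon)/\hat\Psi(0)$. Thus $F_k=\hat\varphi(k)$, where $\varphi$ is the convolution of $\varphi_0$ with a probability measure on $[-2u,2u]$. By (4.1) and (4.2),
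$$|\varphi_0(t)|\le\exp\big(-L^{1+c}e^{|t|-\tau+3u}\big),\qquad|t|\ge\tau-3u .$$
Poisson summation gives $|\sum_{k\in\mathbb Z}F_ke^{ikt}|\le e^{-L}$ on the arc $I=\{\tau-u\le|t|\le\pi\}$. The last factor of $F_k$ gives $\sum_{|k|>L/2}|F_k|\le CLe^{5A}3^{-n}$.

Hence $|Q|\le e^{-cL}$ on $I$, while $|Q|\le e^{o(L)}$ on the whole unit circle. The harmonic measure of $I$ is bounded below on $\overline{\mathbb D}\setminus B$, so property 3 follows from the subharmonicity of $\log|Q|$. ∎

**Lemma 5.** *Let $U\subset\mathcal E_\theta$ be compact. There is $\kappa<1$ such that, for all large $L$ and all $h$ with $\|h\|_{2,2}<\infty$,*
$$w_L[h_L]_U\le\sum_{l\ne L}\min\Big\{\kappa,\frac C{|l-L|}\Big\}w_l\|h_l\|+e^{-cL}\|h\|_{2,2}+e^{CL^\theta}w_L\|h\|_\Gamma. \tag{4.4}$$
*If $\rho(\theta)=2\pi$, one can take $\kappa=0$ and replace $e^{CL^\theta}$ by $2$.*

*Proof.* Suppose first that $\rho(\theta)<2\pi$, so that $a<\infty$. Choose $\tau$ with $\rho(\theta)<2\tau<\min\{2\pi,\min_U\Lambda_\Gamma\}$. Regard the set $B$ of Lemma 4 as a subset of $\mathbb S^2$ through the coordinate $z$. By compactness there is $r>0$ such that each $\gamma\in U$ equals $\gamma_g$ for some $g$ with $gg_tB\subset\Gamma$ for all $|t|\le r$.

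Put $c_l=\sqrt{2l+1}/N_l$ and
$$\mathcal Dh(g):=c_L\langle h,R_gQ\rangle=\sum_{|k|\le L/2}\overline{F_k}\,\frac{c_L}{c_{L+k}}\,W_{L+k}h(g).$$
The ratios $c_L/c_{L+k}$ are bounded, and tend to $1$ for fixed $k$. By orthogonality and property 1, $\mathcal D$ has norm at most $e^{CL^\theta}$ from $L_2(\mathbb S^2)$ to $L_2(SO(3))$. If $gB\subset\Gamma$, property 3 gives
$$|W_Lh(g)|\le\sum_{0<|k|\le L/2}|F_k|\frac{c_L}{c_{L+k}}|W_{L+k}h(g)|+e^{-cL}\|h\|+|\mathcal D(1_\Gamma h)(g)| .$$

All terms except the last depend only on $\gamma_g$. For $\gamma\in U$, the rotations with $gB\subset\Gamma$ fill a fraction at least $r/\pi$ of the fibre $\{g:\gamma_g=\gamma\}$. We may therefore replace the last term by $\sqrt{\pi/r}$ times its quadratic mean over the fibre. Now take norms in $L_2(U,\mu)$, and use property 2 and $w_L=e^{o(L)}$. This proves (4.4) with a slightly larger $\kappa<1$.

If $\rho(\theta)=2\pi$, all circles in $U$ lie in $\Gamma$. For some $r>0$ we then have $g\{|x_3|<r\}\subset\Gamma$ whenever $\gamma_g\in U$. Let $v=e_L1_{\{|x_3|\ge r\}}$. For these $g$,
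$$W_Lh(g)=W_L(1_\Gamma h)(g)+\sqrt{2L+1}\,\langle h-1_\Gamma h,R_gv\rangle .$$
We have $\|v\|\le e^{-cL}$. Moreover, $v$ has angular frequency $L$, so it is orthogonal to $\mathcal H_l$ for $l<L$. Hence $|\langle h,R_gv\rangle|\le e^{-cL}\|h\|_{2,2}/w_L$, and the last assertion follows. ∎

### 4.2 Stability of problem (1.1)

**Theorem 3.** *Let $\theta\in[0,1)$ satisfy $a(1-\theta)<\pi\Lambda_-/2$. There is $c_0>0$, depending only on $\Gamma$, $(w_l)$ and $\theta$, such that if $s=1$ or $ps\le c_0$, then*
$$K_s(L)\le\exp(CL^\theta)\qquad\text{for all large }L.$$
*In particular, if $a<\pi\Lambda_-/2$, we may take $\theta=0$ and obtain $K_s(L)=O(1)$.*

*Proof.* The hypothesis says that $\mathcal E_\theta=G$. Let $S$ be the set of active degrees of $T$, and put $h=\hat T-T$ and $b_l=w_l\|h_l\|$. Feasibility of $T$ and minimality of $\hat T$ give
$$\|h\|_\Gamma\le2\delta,\qquad\sum_{l\notin S}b_l^p\le\sum_{l\in S}b_l^p\le s\,b_n^p, \tag{4.5}$$
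where $n$ maximizes $b_l$ over $S$. Hence $\|h\|_{2,p}\le(2s)^{1/p}b_n$, and it suffices to bound $b_n$.

If $s=1$, then $n=L$ and $\sum_{l\ne L}b_l\le b_L$. Lemma 5 with $U=G$ gives
$$b_L\le(\kappa+2e^{-cL})\,b_L+2e^{CL^\theta}w_L\delta,$$
which proves the claim.

For general $s$, fix $r$ such that $\min\Lambda_{\Gamma_r}>\rho(\theta)$. For every $n\in\mathbb N_0$ and every $f$ with $\|f\|_{2,1}<\infty$,
$$w_n\|f_n\|\le C\sum_{l\ne n}w_l\|f_l\|+e^{C(n+1)^\theta}w_n\|f\|_{\Gamma_r}, \tag{4.6}$$
with $C$ independent of $n$, $p$ and $s$. For large $n$ this follows from Lemma 5 for $\Gamma_r$. For the finitely many other $n$ it follows from the triangle inequality, since $\|\cdot\|_{\Gamma_r}$ is a norm on $\mathcal H_n$.

Let $J$ consist of $S\setminus\{n\}$ and the indices of the $2s$ largest $b_l$ with $l\notin S$. By (4.5), $b_l^p\le b_n^p/2$ for $l\notin J\cup\{n\}$. Therefore
$$\sum_{l\notin J\cup\{n\}}b_l\le(2^{-1/p}b_n)^{1-p}\,s\,b_n^p=2s\,2^{-1/p}b_n .$$
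Apply (4.6) to $Mh$, where $M$ is given by Lemma 1 with $k=3s$. Since $n\le L$, we obtain
$$b_n\le C_1^s\big(2^{-1/p}b_n+e^{C(L+1)^\theta}w_L\delta\big),$$
with $C_1\ge1$ independent of $p$ and $s$. If $ps\le c_0:=1/\log_2(2C_1)$, then $C_1^s2^{-1/p}\le1/2$ and the first term is absorbed. ∎

Theorems 1 and 3 together give the threshold.

**Corollary 1.** *Suppose that $\Lambda_-=\Lambda_+=\Lambda>0$, and let $a_*=\pi\Lambda/2$. For every $p\in(0,1)$, as $L\to\infty$,*
$$K_1(L)=O(1)\quad\text{if }a<a_*,\qquad\qquad\frac{\log\log K_1(L)}{\log L}\to1-\frac{a_*}a\quad\text{if }a_*<a<\infty .$$

By Appendix A, weights with $0<a<a_*$ give both stability and unique continuation.

## 5 Inpainting error for random fields

The condition number describes the worst field. We now describe the minimizer for a typical one.

Consider a sequence of isotropic fields $T=T^{(L)}$, tolerances $\delta=\delta_L\to0$, and data with $\|T^\circ-T\|_\Gamma\le\delta/2$. Exact data are allowed. Let $\hat T$ be any measurable choice of minimizer and put $h=\hat T-T$. We write $o_P(1)$ for a quantity that tends to $0$ in probability as $L\to\infty$. The hypothesis on $\mu$ in the next two theorems is discussed in Section 6.

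**Theorem 4.** *Let $T\in\mathcal H_L$ be Gaussian with $\mathbb E\|T\|^2=1$, and let $\log\log(1/\delta)/\log L\to\theta\in[0,1)$. Write $\mathcal E=\mathcal E_\theta$ and $\mathcal E'=\mathcal E'_\theta$, and assume $\mu(\mathcal E\cup\mathcal E')=1$. Then, in probability,*

1. *$\|\hat T-\Pi_{\mathcal E}T\|_{2,p}/w_L\to0$ and $\|\hat T_L-T\|^2\to1-\mu(\mathcal E)$;*
2. *$\|\hat T\|\to\infty$, provided that some circle in $\mathcal E'$ meets $\Gamma$.*

*Proof.* Put $m=[T]_{\mathcal E}$ and $b_l=w_l\|\hat T_l\|/w_L$. Since $T$ is feasible, $m$, $\sum b_l^p$ and $\|h\|_{2,2}/w_L$ are bounded in probability. Below, $U\subset\mathcal E$ and $V\subset\mathcal E'$ are compact. By (2.2), enlarging them makes $[T]_{\mathcal E\setminus U}$ and $[T]_{\mathcal E'\setminus V}$ arbitrarily small in mean square, uniformly in $L$.

We first bound the cost from above. By Lemma 3, the field $T-\Pi_VT+P_T$ is feasible with probability tending to one. Hence $\sum b_l^p\le[T]_{G\setminus V}^p+o_P(1)$. Enlarging $V$ gives
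$$\sum_lb_l^p\le m^p+o_P(1). \tag{5.1}$$

Next we apply Lemma 5. If $\theta>0$, we apply it with a smaller $\theta''$ for which $U\subset\mathcal E_{\theta''}$. The last term of (4.4) is then $o(w_L)$, as it also is when $\theta=0$. Thus $[T]_U\le b_L+[h_L]_U\le\sum b_l+o_P(1)$. Let $b_n$ be the largest $b_l$. Enlarging $U$ and using (5.1), we get
$$m\le\sum_lb_l+o_P(1)\le b_n^{1-p}m^p+o_P(1).$$
Consequently $m\le b_n+o_P(1)$, and (5.1) gives $\sum_{l\ne n}b_l^p=o_P(1)$.

It remains to identify the dominant group. Fix $U$, and choose $r$ so small that Lemma 5 applies to $U$ and $\Gamma_r$. Let $M$ be the multiplier of Lemma 1 that keeps degree $L$ and removes $\{n\}\setminus\{L\}$. Then (4.4) for $Mh$ gives $[h_L]_U=o_P(1)$. Since $b_L\le m+o_P(1)$,
$$[\hat T_L]^2_{G\setminus U}=b_L^2-[\hat T_L]_U^2\le[T]^2_{\mathcal E\setminus U}+o_P(1).$$
Enlarging $U$, we conclude that
$$\|W_L\hat T-1_{\mathcal E}W_LT\|_{L_2(SO(3))}=o_P(1). \tag{5.2}$$

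It follows that $\|\hat T_L-\Pi_{\mathcal E}T\|=o_P(1)$ and $b_L=m+o_P(1)$. By (5.1), $\sum_{l\neq L}b_l^p=o_P(1)$. Also, $\|\hat T_L-T\|=[T]_{G\setminus\mathcal E}+o_P(1)$. For any measurable $X\subset G$, the Gaussian quadratic form $[T]_X^2$ has mean $\mu(X)$ and variance at most $2/(2L+1)$. This proves statement 1.

For statement 2, the circles of $\mathcal E'$ that meet $\Gamma$ form a nonempty open set. Choose a compact subset $X$ of positive measure. By (5.2), $[h_L]_X^2\to\mu(X)$ in probability. Since $(\varepsilon_l)$ is bounded, statement 1 gives $\|h_{L+k}\|=o_P(1)$ for each fixed $k\ne0$.

Apply Lemma 5 to $X$ with constant weights and $\theta=0$. For these weights $\mathcal E_0$ consists of all circles meeting $\Gamma$. Using the Cauchy–Schwarz inequality for $|l-L|>j$, we obtain
$$\mu(X)^{1/2}\le(Cj^{-1/2}+e^{-cL})\|h\|+o_P(1)$$
for every fixed $j$. Hence $\|h\|\to\infty$ in probability, and the same holds for $\|\hat T\|$. ∎

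For the weights of [9], neither sparsity nor Gaussianity is needed.

**Theorem 5.** *Let the weights be (1.2), and let $\log(1/\delta)=o(L)$. Let $T=\sum_{l\le L}T_l$ be isotropic with $\mathbb E\|T_l\|^2\le1$ for all $l$. Put $\mathcal E=\{\gamma:\gamma\subset\Gamma\}$ and $\mathcal E'=\{\gamma:\gamma\not\subset\overline\Gamma\}$, and assume $\mu(\mathcal E\cup\mathcal E')=1$. Then*
$$\|\hat T-\Pi_{\mathcal E}T\|_{2,p}/w_L\to0\qquad\text{in probability.}$$

*Proof.* Put $v_k=(w_{L-k}/w_L)^p$. Then $v_k\le\eta^{-k}$, and $v_k\to\eta^{-k}$ for fixed $k$. The tail $Y_j:=\sum_{j<k\le L}v_k\|T_{L-k}\|^p$ has expectation $O(\eta^{-j})$, uniformly in $L$. In particular, $\|h\|_{2,2}/w_L$ is bounded in probability.

Apply Lemma 3 to $T_L,\dots,T_{L-j}$, enlarge $V$, and let $j\to\infty$. As in (5.1), this gives
$$\|\hat T\|_{2,p}^p/w_L^p\le\sum_{k=0}^Lv_k[T_{L-k}]_{\mathcal E}^p+o_P(1). \tag{5.3}$$

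The last assertion of Lemma 5 gives $[h_{L-k}]_U=o_P(1)$ for each fixed $k\ge0$ and compact $U\subset\mathcal E$. Hence $\|\hat T_{L-k}\|\ge[T_{L-k}]_{\mathcal E}-o_P(1)$. Inserting these lower bounds in (5.3) shows that the degrees outside $[L-j,L]$ contribute at most $Y_j+o_P(1)$ to its left side. Since $j$ is arbitrary, it also shows that $\|\hat T_{L-k}\|\le[T_{L-k}]_{\mathcal E}+o_P(1)$ for each fixed $k$.

The argument for (5.2) now gives $\|\hat T_{L-k}-\Pi_{\mathcal E}T_{L-k}\|=o_P(1)$. Therefore $\|\hat T-\Pi_{\mathcal E}T\|_{2,p}^p/w_L^p\le2Y_j+o_P(1)$ for every $j$, which proves the claim. ∎

## 6 Examples

Both regularity conditions used above hold after an arbitrarily small enlargement of any mask. For $r'<r$ we have $\overline{\Gamma_r}\subset\Gamma_{r'}$, and so
$$\Lambda_-(\Gamma_r)\le\Lambda_+(\Gamma_r)\le\Lambda_-(\Gamma_{r'}).$$
By monotonicity, $\Lambda_-(\Gamma_r)=\Lambda_+(\Gamma_r)$ for all but countably many $r$. If $a>0$, the same inclusion shows that the sets $G\setminus(\mathcal E_\theta\cup\mathcal E_\theta')$ belonging to different $r$ are disjoint. All but countably many of them are therefore null.

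**A cap.** Let the mask be a closed cap of radius $R<\pi/2$. Then $\Lambda_\pm=2\pi-2R$ and $a_*=\pi(\pi-R)$. A great circle at distance $d<R$ from the centre has a masked arc of length $2\arccos(\cos R/\cos d)$, and $\sin d$ is uniform on $[0,1]$ under $\mu$. With $\chi=\pi-\rho(\theta)/2$, the limiting squared error in Theorem 4 is
$$1-\mu(\mathcal E_\theta)=\sqrt{1-\frac{\cos^2R}{\cos^2\chi}}\quad\text{if }\chi<R,$$
and it is $0$ otherwise. For the weights (1.2) it equals $\sin R$. A cap covering $1\%$ of the sphere thus erases about $20\%$ of the energy of the active degree, whereas every $a<a_*$ erases none.

**Small holes.** Let the mask consist of $n$ closed caps equally spaced along one great circle. Then $\Lambda_+\le2\pi/n$. The model is unstable for $a>\pi^2/n$, however small the caps are.

**An equatorial band.** Let the mask be a closed band around the equator, as for a Galactic cut. Then $\Lambda_\pm=0$, and every great circle meets the interior of the mask. Theorem 5 gives $\|\hat T\|_{2,p}/w_L\to0$ in probability, so the weights (1.2) erase the top degrees completely.

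These limits do not conflict with the experiments in [9], which use $\eta=1+10^{-4}$, $p=1/2$ and $L\le128$. In that range $\eta^{l/p}<1.03$, so the exponential factor has not yet taken effect.

## 7 Conclusion

The critical growth of the weights in model (1.1) is $\exp(\frac\pi2\Lambda\,l/\log l)$, where $\Lambda$ is the longest unbroken observed arc on the worst great circle. When $\Lambda>0$, there are weights below this growth that give unique continuation together with a bounded condition number, for $s$ arbitrary active degrees and $p$ of order $1/s$. Above it, the minimizer erases an explicitly described part of the field.

Our results concern global minimizers. The upper bounds are in the weighted norm of the model, so for unbounded weights they do not give a uniform $L_2$ bound on degrees far below $L$. We have not determined the best constant in the condition on $ps$. At $a=a_*$, Theorem 3 gives $K_1(L)\le\exp(L^{o(1)})$, and boundedness remains open.

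## Appendix A. Unique continuation property

The following statement is a standard consequence of quasi-analyticity; compare [5].

**Lemma 6.** *Let $a>0$. If $\|f\|_{2,p}<\infty$ and $f=0$ on $\Gamma$, then $f=0$.*

*Proof.* Choose $r>0$ with $\Gamma_r\ne\emptyset$, and let $\phi\in L_2(\mathbb S^2)$ vanish outside $\Gamma_r$. By finite propagation speed,
$$y(t):=\langle S_tf,\phi\rangle=\sum_l\cos((l+\tfrac12)t)\langle f_l,\phi\rangle$$
vanishes for $|t|<r$. Since $\log w_l\ge cl/\log(l+2)-C$, we have
$$|y^{(n)}(t)|\le\|f\|_{2,1}\|\phi\|\sup_l\frac{(l+1)^n}{w_l}\le\|f\|_{2,1}\|\phi\|\,(Cn\log n)^n,\qquad n\ge2 .$$
Because $\sum1/(n\log n)=\infty$, the Denjoy–Carleman theorem [13, Theorem 19.11] shows that a function with these bounds which vanishes on an interval vanishes identically. Hence $\langle f_l,\phi\rangle=0$ for all $l$ and all such $\phi$. Each $f_l$ is real analytic and vanishes on $\Gamma_r$, so $f_l=0$. ∎
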